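# Beyond First-Order Conditions: A Splicing Proof for Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex learning trains a text generation model by composing a concave criterion, such as the log-probability, with an increasing convex function. Its main guarantee, due to Shao, Ma, Zhang and Feng, says that this composition sharpens the optimal distribution: samples above some rank can only gain probability, and the others can only lose it. Earlier proofs of this theorem and of its counterpart in portfolio theory compare first-order optimality conditions. We give a short, direct proof that does without them. We splice the pointwise maximum and minimum of the two optimal distributions into a pair that has the required shape by construction, and one summed inequality shows that this pair is optimal too. The argument needs no differentiability, and it treats finite and infinite sample spaces alike. It also settles the case of non-unique optima, where the original statement requires a qualification.

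## 1 Introduction

The training objective of a text generation model determines which distribution the model tries to learn. Under maximum likelihood estimation (MLE), the target is the data distribution. For tasks such as translation, where one good output is enough, a more concentrated target can be preferable. Shao et al. [9] obtain one by replacing a concave criterion $g$ with a composition $fg=f\circ g$, where $f$ is increasing and convex. Their main theorem [9, Theorem 3] states that the two optimal distributions cross at most once, with mass moving toward the most probable samples.

The proof in [9] first sorts the optimal probabilities. It then perturbs the optimum of $g$ to obtain a first-order inequality, transports this inequality to the optimum of $fg$, and perturbs again to reach a contradiction. Portfolio theory offers another route, in which both optima are expressed through Lagrange multipliers and then compared [1, 2, 3]. That route is short once the multipliers are available. However, it assumes that both criteria are smooth and concave, and $fg$ need not be concave.

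In this paper, we build the crossing directly. Given the two optima, we take their pointwise maximum on the leading samples and their pointwise minimum on the rest, switching where the total mass equals one. A single comparison of loss values shows that the result is optimal. Apart from the one-line sorting step, which we keep, this is the entire proof.

The proof also accounts for ties. In [9], the theorem is asserted for arbitrary choices among multiple optima. We prove this whenever $f$ is strictly convex, or $g$ is strictly concave, or either optimum is unique. With none of these conditions, the assertion can be false, as a two-sample example shows. Even then, we prove that either optimum may be chosen arbitrarily and the other chosen to match it.

## 2 Preliminaries

### 2.1 Learning Framework

We work in the setting of [9]. The samples $x_1,x_2,\dots$ form a finite or countably infinite set, and their data probabilities $w_i=p_{data}(x_i)$ are strictly decreasing. For a distribution $u$, we write $u_i=u(x_i)$.

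As in the proofs of [9], *increasing* means strictly increasing. A *criterion* is an increasing function $h:[0,1]\to[-\infty,\infty)$, and its loss is

$$
\mathcal L_h(u)=-\sum_i w_i\,h(u_i).
$$

Since $h\le h(1)$, the loss is well defined in $(-\infty,+\infty]$. An *optimal distribution* $p_h$ is a minimizer of $\mathcal L_h$ with finite loss. A sample with $w_i=0$ receives no mass at any optimum, so we discard it and assume that all $w_i>0$.

### 2.2 Convex Composition

Throughout, $g$ is a concave criterion and $f$ is an increasing convex function on an interval containing the finite values of $g$. If $g(0)=-\infty$, we set $f(-\infty)=\inf f$. The composition $fg$ is then a criterion as well. Neither function is assumed to be differentiable.

We say that a distribution $u$ **sharpens** a distribution $v$ if, for some positive integer $m$,

$$
u_i\ge v_i\quad\text{for } i<m,\qquad u_i\le v_i\quad\text{for } i\ge m.
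$$

In this language, Theorem 3 of [9] asserts that $p_{fg}$ sharpens $p_g$.

## 3 Approach

We first describe the splicing operation and then state what it yields for optimal distributions. Complete proofs appear in Appendix A.

### 3.1 Splicing Two Distributions

Take two different distributions $p$ and $q$. Start from $\min(p,q)$, and raise its entries toward $\max(p,q)$, one after another from the left, until the total mass is one. Call the result $r$, and let $s=p+q-r$. Then $r$ sharpens $p$ and $q$ sharpens $s$, however often $p$ and $q$ cross.

**Table 1:** A splice. Here $q$ does not sharpen $p$, and the filling stops at index $k=2$.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $p$ | 0.40 | 0.30 | 0.20 | 0.10 |
| $q$ | 0.45 | 0.20 | 0.20 | 0.15 |
| $r$ | 0.45 | 0.25 | 0.20 | 0.10 |
| $s$ | 0.40 | 0.25 | 0.20 | 0.15 |

Splicing has two useful effects. The values $r_i,s_i$ have the same sum as $p_i,q_i$ and lie between them, which a concave $g$ favors. Moreover, if $q$ is sorted, passing from $q$ to $r$ moves entries away from the value $q_k$ at the stopping index, which a convex $f$ favors.

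### 3.2 Theoretical Analysis

Together, these two effects imply that splicing preserves the optimality of both distributions. This gives the main theorem.

**Theorem 1.** *Suppose that $f$ is increasing and convex and that $g$ is increasing and concave. Fix any optimal distributions $p_g$ and $p_{fg}$.*

1. *$p_{fg}$ sharpens some optimal distribution of $\mathcal L_g$, and some optimal distribution of $\mathcal L_{fg}$ sharpens $p_g$.*
2. *$p_{fg}$ sharpens $p_g$ itself if either loss has a unique optimal distribution, or $g$ is strictly concave, or $f$ is strictly convex.*

The two consequences drawn in [9] hold for each of the pairs that Theorem 1 provides. We write $H$ for the Shannon entropy, which may be infinite.

**Corollary 1.** *If $p_{fg}$ sharpens $p_g$, then $H(p_{fg})\le H(p_g)$.*

**Corollary 2.** *If $p_{fg}$ sharpens $p_g$, then $\sum_{i\le n}p_{fg}(x_i)\ge\sum_{i\le n}p_g(x_i)$ for every $n$.*

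## 4 Examples

### 4.1 Composition with the Log-probability

For a constant $T>0$, the criterion $g(x)=\frac1T\log x$ is strictly concave, and $p_g=p_{data}$. Hence every optimal distribution of $\mathcal L_{fg}$ sharpens the data distribution. This covers both families proposed in [9], namely $f(y)=e^{cy}$ with $c>0$ and $f(y)=-(-y)^c$ with $0<c\le1$.

The conclusion persists when $p_{data}$ has infinite entropy. In that case, the difference $\mathcal L_g(s)-\mathcal L_g(p)$ in inequality (2) of the proof is read termwise as $\frac1T\mathcal D_{KL}(p_{data}\,\|\,s)$. This is nonnegative and vanishes only at $s=p_{data}$.

### 4.2 Purely Convex Criteria

For $g(x)=x$, the only optimal distribution is $(1,0,0,\dots)$. Theorem 1 and Corollary 2 with $n=1$ then give $p_f(x_1)=1$ for every increasing convex $f$ on $[0,1]$. This recovers Theorem 2 of [9].

### 4.3 Non-unique Optima

The conditions in part 2 cannot simply be dropped, even for differentiable functions. Take $w=(\frac23,\frac13)$ and $f(y)=y$, and define $g$ by $g(0)=0$ and

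$$
g'(x)=\begin{cases}2,&0\le x\le \frac13,\\ 3-3x,&\frac13\le x\le\frac23,\\ 1,&\frac23\le x\le1.\end{cases}
$$

Then $g$ is increasing and concave, and the two losses coincide. The function $\frac23g(t)+\frac13g(1-t)$ has derivative $\frac23g'(t)-\frac13g'(1-t)$, which is positive for $t<\frac23$ and zero for $t\ge\frac23$. Thus $(t,1-t)$ is optimal for every $t\in[\frac23,1]$.

We may therefore choose $p_g=(0.9,0.1)$ and $p_{fg}=(0.7,0.3)$, and then $p_{fg}$ does not sharpen $p_g$. The last step of the proof in [9] infers a strictly negative derivative from weak inequalities. In this example, that derivative is zero.

## 5 Related Work

**Optimal Distributions of Training Losses** The sharpening theorem and both corollaries are due to Shao et al. [9]. Our sorting step is the classical rearrangement argument [4], which they also use for their Theorem 1. Their Theorem 4 refines the conclusion under a third-derivative condition on $g$, and we do not revisit it. Shah et al. [8] study a related question for the focal loss. They count sign changes between its minimizer and the data distribution by inverting the derivative of the loss.

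**Comparative Risk Aversion** An increasing convex transformation makes a utility function less risk averse [6]. Dybvig [2] and Dybvig and Wang [3] compare the resulting optimal payoffs in a complete market through first-order conditions. Beiglböck et al. [1] give a compact treatment, whose equation (2.3) is a single-crossing statement and the closest precursor of the sharpening theorem that we know. They take both utilities to be strictly concave and twice differentiable with Inada conditions, invoke a multiplier theorem, and intersect the inverse marginal utilities. Splicing needs none of these ingredients.

**Lattice Methods** Replacing two optimizers by their pointwise maximum and minimum, and then combining the two optimality inequalities, is a standard device that goes back to Topkis [10]. Quah [7] adapts it to constraints such as budgets, using concavity and a feasible pair with the same sum as the original pair. Our proof borrows this pattern. What we add is the left-to-right splice, for which a single slope of $f$ links the two losses on all samples at once.

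## 6 Conclusion

The sharpening theorem of convex learning follows from one construction and one inequality. Splicing two optimal distributions produces a pair that crosses at most once, and the convexity of $f$ and concavity of $g$ keep this pair optimal. The same argument removes the smoothness assumptions and gives a valid form of the theorem when the optima are not unique.

## A Proofs

### A.1 Proof of Theorem 1

**Theorem 1.** *Suppose that $f$ is increasing and convex and that $g$ is increasing and concave. Fix any optimal distributions $p_g$ and $p_{fg}$.*

1. *$p_{fg}$ sharpens some optimal distribution of $\mathcal L_g$, and some optimal distribution of $\mathcal L_{fg}$ sharpens $p_g$.*
2. *$p_{fg}$ sharpens $p_g$ itself if either loss has a unique optimal distribution, or $g$ is strictly concave, or $f$ is strictly convex.*

*Proof.* Write $p=p_g$ and $q=p_{fg}$. We may assume $q\ne p$ and $q_1<1$, since otherwise $q$ sharpens $p$ trivially. We have $q_1\ge q_2\ge\cdots$, because swapping entries $q_i<q_j$ with $i<j$ would lower the loss by $(w_i-w_j)(fg(q_j)-fg(q_i))>0$.

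**Splice.** The vector $\min(p,q)$ has mass below one, and $\max(p,q)$ has mass above one. Raise the entries of the first toward those of the second, in order, until the mass reaches one. This happens at a finite index $k$ and gives a distribution $r$ with

$$
r_i=\max(p_i,q_i)\ \ (i<k),\qquad r_k\text{ between }p_k\text{ and }q_k,\qquad r_i=\min(p_i,q_i)\ \ (i>k).
$$

Then $s=p+q-r$ is also a distribution. Since $r-p=q-s$ is nonnegative before $k$ and nonpositive after $k$, we see that $r$ sharpens $p$ and $q$ sharpens $s$.

**Compare.** The filling did not stop before $k$, so $\sum_{i<k}q_i<1$. As $q$ is sorted, this gives $0<q_k<1$. Hence $f$ has a supporting line at the interior point $g(q_k)$, with some slope $a>0$. For every $i$ with $r_i\ne q_i$,

$$
fg(r_i)-fg(q_i)\ \ge\ a\,\big(g(r_i)-g(q_i)\big)\ \ge\ a\,\big(g(p_i)-g(s_i)\big). \tag{1}
$$

For the first inequality, note that $q_k\le q_i<r_i$ or $r_i<q_i\le q_k$. Chords of $f$ have slope at least $a$ to the right of $g(q_k)$, and at most $a$ to its left. The second inequality is the concavity of $g$, since $r_i,s_i$ lie between $p_i,q_i$ and have the same sum. All terms are finite, because $q_i>0$ and $g(p_i)>-\infty$.

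At the remaining indices, $r_i=q_i$ and $s_i=p_i$. Summing (1) with weights $w_i$, and using the optimality of $q$ and $p$ at the two ends, gives

$$
0\ \ge\ \mathcal L_{fg}(q)-\mathcal L_{fg}(r)\ \ge\ a\,\big(\mathcal L_g(s)-\mathcal L_g(p)\big)\ \ge\ 0. \tag{2}
$$

So $r$ is optimal for $\mathcal L_{fg}$ and $s$ is optimal for $\mathcal L_g$, which proves part 1.

For part 2, it suffices that $r=q$, or equivalently $s=p$. This is immediate if either optimum is unique. A strictly concave $g$ has a unique optimum, since the midpoint of two would be better. If $f$ is strictly convex, any index with $r_i\ne q_i$ makes the first inequality in (1) strict, which (2) rules out. $\square$

### A.2 Proofs of the Corollaries

Both proofs are instances of the classical single-crossing argument [5]. We again write $p=p_g$ and $q=p_{fg}$, and we may assume $q\ne p$. Since $q$ sharpens $p$, we can take the crossing index $m$ to be the first index with $q_m<p_m$. In particular, $p_m>0$.

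**Corollary 1.** *If $p_{fg}$ sharpens $p_g$, then $H(p_{fg})\le H(p_g)$.*

*Proof.* The swap used above shows that $p$ is sorted, so $(q_i-p_i)(\log p_i-\log p_m)\ge0$ whenever $p_i>0$. For these $i$, the concavity of $-x\log x$ gives

$$
-q_i\log q_i\ \le\ -p_i\log p_i-(1+\log p_i)(q_i-p_i)\ \le\ -p_i\log p_i-(1+\log p_m)(q_i-p_i).
$$

If $p_i=0$, then $i>m$ and $q_i=0$, so these indices contribute nothing. Summing over $i$ and using $\sum_i(q_i-p_i)=0$ proves the claim. $\square$

**Corollary 2.** *If $p_{fg}$ sharpens $p_g$, then $\sum_{i\le n}p_{fg}(x_i)\ge\sum_{i\le n}p_g(x_i)$ for every $n$.*

*Proof.* We have $\sum_{i\le n}(q_i-p_i)=\sum_{i>n}(p_i-q_i)$. If $n<m$, every term on the left is nonnegative. If $n\ge m$, every term on the right is nonnegative. $\square$
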